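# Optimal network speedup of finite-sample confidence regions for distributed stochastic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence regions for distributed stochastic optimization usually rest on a central limit theorem, and $n$ agents reduce their squared size by a factor $n$. We ask how much of this speedup survives when coverage must hold at the given sample size for all convex objectives. Suppose that neighbors exchange messages $T$ times during sampling, and that every ball of radius $r$ in the network contains about $V(r)$ agents. In high dimension the best possible speedup is, up to constants,
$$\max_{r_1+r_2+\cdots\le T}V(r_1)^{1/2}\,V(r_2)^{1/4}\,V(r_3)^{1/8}\cdots .$$
This holds for confidence intervals and for bounds on the optimality gap, and within a factor $\log n$ for confidence balls. A variant of the formula covers lower dimensions. The speedup is attained by a residual tracking method started from a pilot estimate, such as the output of stochastic gradient tracking. No synchronous first-order protocol does better, even with unlimited messages and an exact pilot. Consequently, linear speedup takes a constant number of traversals of a ring or torus, but order $\log\log n$ traversals of a complete graph, hypercube or expander.

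**Key words:** confidence regions, distributed stochastic optimization, finite-sample coverage, linear speedup, communication lower bounds

## 1 Introduction

We consider $n$ agents on a network who wish to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x)=\mathbb E[g_j(x;\zeta_j)], \tag{1}$$
and to report how far their answer may be from a minimizer $x^*$. Agent $j$ draws $k$ stochastic gradients of $f_j$ and communicates with its neighbors.

For estimation, the benefit of the network is well understood. Distributed stochastic gradient tracking (DSGT) [13] eventually has the accuracy of one machine with $nk$ samples, a property called linear speedup. For identical smooth objectives and large $k$, one final averaging of independent runs suffices [19]. Worst-case trade-offs between communication and optimization error are given in [17].

Zhao and Liu [20] took the step from estimation to inference. They proved asymptotic normality of averaged DSGT and built confidence regions from plug-in and batch-means covariance estimators. They attributed the better coverage of the first estimator to its additional communication. Gaussian approximations for other decentralized methods appear in [5,7]. The accuracy of such approximations depends on curvature constants that the agents seldom know. The distributed sign-perturbed sums method [18] has finite-sample coverage, but is designed for linear regression with symmetric noise.

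On a single machine, finite-sample bounds on the optimality gap are available when a bound on the domain [1,9] or a strong convexity constant [2] is known. Uniformly valid confidence sets for minimizers have been constructed for univariate convex regression [6] and from empirical objectives [16]. These works do not address the role of a network.

We determine how much communication a guaranteed confidence statement needs. Coverage is required for all convex objectives, while size is measured on smooth, strongly convex ones. The speedup is the factor by which the gap bound, or the squared width of an interval or region, falls below that of one agent with $k$ samples. In high dimension it is governed by
$$\mathcal V(T)=\max_{r_1+r_2+\cdots\le T}\ \prod_{l\ge1}V(r_l)^{2^{-l}}, \tag{2}$$
where the $r_l$ are nonnegative integers. Our contributions are as follows.

1. We give a method with finite-sample coverage that needs no bound on curvature or on the distance to $x^*$, and lets the agents query different points. Given an accurate pilot, it attains the speedup (2).
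2. We prove a matching lower bound for networks whose balls of equal radius have comparable sizes. It allows adaptive local queries, unlimited messages and free pooling of all data at the end.
3. We evaluate the speedup on standard networks. On a complete graph in high dimension, $0,1,2,3,\dots$ exchanges give the speedups $1,n^{1/2},n^{3/4},n^{7/8},\dots$. Thus agents who only pool their data at the end can estimate with linear speedup, but cannot certify a smaller gap than one agent can, up to a constant.

Several ingredients have precedents. Weighted sums of gradient inequalities are the accuracy certificates of [10]. Random linear tilts are used in [3] to find stationary points. Recursive bounds on the overlap between queries and a planted direction appear in [14,15], and the last step of our lower bound is Ingster's second moment method [8]. Doubly exponential schedules are familiar from batched bandits [11]. We have not found the functional (2), or a network trade-off of this kind, in earlier work.

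Section 2 fixes the model. Section 3 presents the method, Section 4 proves the lower bound, and Section 5 treats specific networks.

## 2 Notation and preliminary conditions

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Let $B(j,r)$ be the set of agents within graph distance $r$ of $j$. The largest ball size and the harmonic mean of the ball sizes are
$$\overline V(r)=\max_j|B(j,r)|,\qquad \underline V(r)=\Big(\frac1n\sum_{j=1}^n\frac1{|B(j,r)|}\Big)^{-1}.$$
They coincide on vertex-transitive graphs.

**Assumption 1 (Objective functions).** Each $f_j$ is convex and differentiable, and $f$ has a minimizer. We fix one and call it $x^*$.

**Assumption 2 (Stochastic gradients).** A query of agent $j$ at $x$ returns $\nabla g_j(x;\zeta_j)$ for a fresh independent sample $\zeta_j$. Its mean is $\nabla f_j(x)$ and its covariance is at most $\sigma^2\mathbf I$, where $\sigma>0$ is known.

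**Assumption 3 (Network).** The graph is undirected, connected and known to the agents.

A *$(k,T)$-protocol* has phases $t=0,\dots,T$, with fixed sample sizes $k^{(t)}\ge0$ whose sum is at most $k$. In phase $t$ every agent makes $k^{(t)}$ successive queries. Each query may depend on everything the agent knows, including a common random seed. Consecutive phases are separated by an *exchange*, in which neighbors send each other arbitrary messages. After the last phase, the output is computed from the data of all agents.

Fix a unit vector $a$ and a level $\beta\in(0,1/5]$. The output consists of a point $\hat x$ and numbers $\Delta,\rho_a,\rho\in[0,\infty]$. The protocol is *valid* if, for every problem satisfying Assumptions 1 and 2,
$$\mathbb P\big(f(\hat x)-f(x^*)\le\Delta,\ \ |\langle a,\hat x-x^*\rangle|\le\rho_a,\ \ \|\hat x-x^*\|\le\rho\big)\ge1-\beta. \tag{3}$$

**Remark 1.** Infinite values are allowed, so our lower bound also applies to protocols that report only a gap bound, an interval or a ball. The final pooling is not counted in $T$. On the network it takes as many further exchanges as the diameter.

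To cover all dimensions we refine (2). Let $V$ be nondecreasing with $V(0)=1$ and $V\le n$, and let $N>0$. Put
$$\mathcal S(V,N)=\sup_{m\ge0}\ \max_{r_1+\cdots+r_m\le T}\Big(N\prod_{l=1}^mV(r_l)^{2^{m+1-l}}\Big)^{1/(2^{m+1}-1)}. \tag{4}$$
Each term is a weighted geometric mean of $V(r_1),\dots,V(r_m)$ and $N$. The number $N$ represents the final pooling. Our two bounds involve
$$\underline{\mathcal S}=\mathcal S\Big(\underline V,\ \min\Big\{\frac n{\sqrt d},\underline V(T)\Big\}\Big),\qquad \overline{\mathcal S}=\mathcal S\Big(\overline V,\ \frac{n\log(en)}{\sqrt d}\Big).$$

**Lemma 1.** *We have $1\le\mathcal V(T)\le\mathcal S(V,N)\le\max\{N,V(T)\}$. If $N\le1/n$, then $\mathcal S(V,N)=\mathcal V(T)$.*

*Proof.* The upper bound holds for any geometric mean. With $\Pi=\prod_{l\le m}V(r_l)^{2^{-l}}\le n$, a term of (4) equals
$$\Pi\cdot(N\Pi)^{1/(2^{m+1}-1)}. \tag{5}$$
Appending zero radii leaves $\Pi$ unchanged and makes (5) tend to $\Pi$. If $N\le1/n$, then (5) is at most $\Pi$. □

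## 3 The residual tracking method

The method starts from a *pilot*. This consists of a common point $\hat x$ and, for each agent, a vector $h_j$ and a positive definite matrix $\hat{\mathbf H}_j$. They are guesses for $x^*$, $\nabla f_j(x^*)$ and $\nabla^2f_j(x^*)$. The pilot is independent of the samples drawn below, and coverage will not depend on its quality.

By convexity, gradients near $\hat x$ bound $\langle b,x^*-\hat x\rangle$ whenever a positive combination of them equals $b$. Noise spoils this equality. Each agent therefore measures its residual and spreads it over a ball, where part of it averages out. The rest is cancelled by a further query of smaller weight, and the process repeats. As in gradient tracking, the communication step preserves the network sum of the tracked quantity.

We first choose the radii. Let $s=\underline{\mathcal S}/2$, so that $s\le\underline V(T)\le n$.

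**Lemma 2.** *There are $m\ge1$ with $2^m=\mathcal O(\log(2nd))$ and radii with $r_1+\cdots+r_m\le T$ such that the sequence*
$$\pi_1=1,\qquad \pi_{l+1}=s\pi_l^2/\underline V(r_l)\quad(1\le l\le m)$$
*is nonincreasing and satisfies $s\pi_{m+1}^2\le n/\sqrt d$.*

*Proof.* Let $N=\min\{n/\sqrt d,\underline V(T)\}$. Call a sequence of radii admissible if its sum is at most $T$ and $s\pi_{m+1}^2\le N$. Solving the recursion shows that the last condition says that its term in (4) is at least $s$.

By (5), truncating a sequence to length $m_0\ge1$ changes the logarithm of its term by at most $5\cdot2^{-m_0}\log(nd)$. Hence there is an admissible sequence with $2^m=\mathcal O(\log(2nd))$. If it is empty, then the sequence $(T)$ is admissible too.

Take a shortest nonempty admissible sequence. If $m=1$, replace $r_1$ by $T$, which gives $\pi_2\le1$. If $m\ge2$ and $\pi_{l+1}>\pi_l$ for some $l$, deleting $r_l$ gives a shorter admissible sequence, a contradiction. □

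Define the weights $w_l=4^{1-l}\pi_l$ for $l\le m+1$. Put $w_l'=w_l$ for $l<m$ and $w_m'=w_m+w_{m+1}$. Lemma 2 gives
$$w_l\le4^{1-l},\qquad (w_l')^2\le2w_l^2,\qquad \frac{w_l^2}{w_{l+1}}=\frac{4^{2-l}\,\underline V(r_l)}{s},\qquad w_{m+1}^2\le\frac n{16s\sqrt d}. \tag{6}$$
Assume $k\ge40\cdot2^m$, and set
$$k_l=\Big\lfloor\frac{k2^{-l}}{20}\Big\rfloor\ge\frac{k2^{-l}}{40}\quad(l\le m+1),\qquad p=\frac\beta{13},\qquad \tau=\frac\sigma{\sqrt{ks}},\qquad \gamma=\frac{50\,\tau}{p^{3/2}}.$$
Each occurrence of $\bar g_j(x;k')$ below denotes the mean of $k'$ fresh stochastic gradients of agent $j$ at $x$.

---

**Algorithm 1** Residual tracking

**Require:** a pilot and a common random vector $Z\sim N(0,\mathbf I_d)$.

Run Steps 1–3 in parallel for the four targets $b\in\{\pm\gamma Z,\ \pm\gamma\sqrt d\,a\}$. Write $x_{j,l}=\hat x+u_{j,l}$.

1. **Initialization.** Set $u_{j,1}=\hat{\mathbf H}_j^{-1}b$.

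2. **Tracking.** For $l=1,\dots,m$, compute
$$G_{j,l}=\bar g_j(x_{j,l};k_l),\qquad \eta_{j,l}=G_{j,l}-h_j-\hat{\mathbf H}_ju_{j,l},$$
and use $r_l$ exchanges to form
$$u_{i,l+1}=-\frac{w_l'}{w_{l+1}}\,\hat{\mathbf H}_i^{-1}\sum_{j\in B(i,r_l)}\frac{\eta_{j,l}}{|B(j,r_l)|}. \tag{7}$$

3. **Checking.** Draw fresh samples for
$$\hat q=\frac1n\sum_{j=1}^n\sum_{l=1}^{m+1}w_l\big\langle\bar g_j(x_{j,l};k_l)-\bar g_j(\hat x;k_l),\,u_{j,l}\big\rangle$$
and for two conditionally independent copies $z',z''$ of
$$\frac1n\sum_{j=1}^n\Big[\sum_{l=1}^mw_l'G_{j,l}+w_{m+1}\big(\bar g_j(x_{j,m+1};k_1)-\bar g_j(x_{j,m};k_1)\big)\Big]-b.$$

4. **Output.** After pooling, put
$$\nu^2=\frac{2\sigma^2}{n^2}\sum_{j=1}^n\sum_{l=1}^{m+1}\frac{w_l^2\|u_{j,l}\|^2}{k_l},\qquad \varsigma^2=\frac{\sigma^2}n\sum_{l=1}^m\frac{(w_l')^2}{k_l},\qquad \kappa^2=\frac{2\sigma^2w_{m+1}^2}{nk_1},$$
$$Q=\max_b\Big(\hat q+\frac\nu{\sqrt p}\Big)_+,\qquad R=\frac\varsigma{\sqrt p}+\max_b\Big(2\langle z',z''\rangle+\frac{4\sqrt d\,\kappa^2}p\Big)_+^{1/2}.$$
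If $R\le p\gamma/2$, return $\hat x$ with $\Delta=Q$, $\rho_a=2Q/(\gamma\sqrt d)$ and $\rho=2Q/(p\gamma)$. Otherwise return $\hat x$ with infinite bounds.

---

Each agent uses at most $4(3\sum_lk_l+4k_1)\le k$ samples, so this is a $(k,T)$-protocol.

**Theorem 3 (Finite-sample coverage).** *Under Assumptions 1–3, Algorithm 1 satisfies (3) for every pilot.*

*Proof.* Condition on the pilot and put $y=x^*-\hat x$. Convexity gives
$$f_j(x_{j,l})\ge f_j(\hat x)+\langle\nabla f_j(\hat x),u_{j,l}\rangle,\qquad f_j(x^*)\ge f_j(x_{j,l})+\langle\nabla f_j(x_{j,l}),y-u_{j,l}\rangle.$$
Adding these inequalities eliminates the value at the query point:
$$f_j(\hat x)-f_j(x^*)\le\langle\nabla f_j(x_{j,l})-\nabla f_j(\hat x),u_{j,l}\rangle-\langle\nabla f_j(x_{j,l}),y\rangle. \tag{8}$$

Fix a target $b$. Let $q$ and $z$ be the conditional means of $\hat q$ and $z'$ given Steps 1 and 2. Let $\xi_{j,l}=G_{j,l}-\nabla f_j(x_{j,l})$ and $\xi=\frac1n\sum_j\sum_{l\le m}w_l'\xi_{j,l}$. The definition of $w_m'$ gives
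$$\frac1n\sum_{j=1}^n\sum_{l=1}^{m+1}w_l\nabla f_j(x_{j,l})=b+z-\xi.$$
Multiply (8) by $w_l/n$ and sum over $j$ and $l$. Since $\sum_lw_l\ge1$ and $f(\hat x)\ge f(x^*)$,
$$f(\hat x)-f(x^*)+\langle b,y\rangle\le q+\|z\|\|y\|+\langle\xi,y\rangle. \tag{9}$$

Given Steps 1 and 2, the variance of $\hat q$ is at most $\nu^2$. The product $\langle z',z''\rangle$ has conditional mean $\|z\|^2$ and conditional variance at most $2\kappa^2\|z\|^2+d\kappa^4$. Also $\langle\xi,y\rangle$ is a sum of martingale differences, with variance at most $\varsigma^2\|y\|^2$. By Chebyshev's inequality, each of
$$|\hat q-q|\le\frac\nu{\sqrt p},\qquad \big|\langle z',z''\rangle-\|z\|^2\big|\le\frac{\sqrt2\,\kappa\|z\|+\sqrt d\,\kappa^2}{\sqrt p},\qquad |\langle\xi,y\rangle|\le\frac{\varsigma\|y\|}{\sqrt p} \tag{10}$$
fails with probability at most $p$. The same is true of $|\langle Z,y\rangle|\ge p\|y\|$. Over the four targets these are thirteen events, and all hold with probability at least $1-\beta$.

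Suppose they hold. Since $\sqrt2\kappa\|z\|/\sqrt p\le\|z\|^2/2+\kappa^2/p$, the second inequality in (10) yields $\|z\|^2\le2\langle z',z''\rangle+4\sqrt d\kappa^2/p$. Thus (9) gives, for every target,
$$f(\hat x)-f(x^*)+\langle b,y\rangle\le Q+R\|y\|.$$
If $R>p\gamma/2$, there is nothing to prove. Otherwise one of the targets $\pm\gamma Z$ gives
$$f(\hat x)-f(x^*)+p\gamma\|y\|/2\le Q.$$
This proves the claims for $\Delta$ and $\rho$, and shows that $R\|y\|\le Q$. The other two targets then give $\gamma\sqrt d\,|\langle a,y\rangle|\le2Q$. □

The network does not enter this proof. It affects only the size of the output. Let $\mathbf e\in\mathbb R^{nd}$ stack the vectors $\nabla f_j(\hat x)-h_j$. We call the pilot *accurate* if
$$\sum_jh_j=0,\qquad \mathbb E[\mathbf e\mathbf e^\intercal]\preceq\frac{\sigma^2}k\mathbf I. \tag{11}$$
We call it *asymptotically accurate* if $\sum_jh_j=0$ and $\mathbf e=\mathbf e^0+o_p(k^{-1/2})$, where $\mathbf e^0$ obeys the bound in (11).

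**Theorem 4 (Size of the confidence regions).** *Let Assumptions 1–3 hold. There is a constant $C$, depending only on $\beta$, with the following properties.*

*(i) If each $f_j$ is quadratic with Hessian $\hat{\mathbf H}_j\succeq\mu\mathbf I$ and the pilot is accurate, then with probability at least $1-\beta$,*
$$\Delta\le\frac{C\sigma^2d}{\mu k\,\underline{\mathcal S}},\qquad \rho_a^2\le\frac{C\sigma^2d}{\mu^2k\,\underline{\mathcal S}},\qquad \rho^2\le\frac{C\sigma^2d^2}{\mu^2k\,\underline{\mathcal S}}. \tag{12}$$

*(ii) Let each $f_j$ be twice continuously differentiable near $x^*$, with $\nabla^2f_j(x^*)\succeq\mu\mathbf I$. Let $k\to\infty$ with the problem, the graph and $T$ fixed. If the pilot is asymptotically accurate and $(\hat x,\hat{\mathbf H}_j)\to(x^*,\nabla^2f_j(x^*))$ in probability, then (12) holds with probability at least $1-\beta-o(1)$.*

*Proof.* **Step 1: The output in (i) is finite.** Summing (7) over $i$ gives
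$$w_{l+1}\sum_i\hat{\mathbf H}_iu_{i,l+1}=-w_l'\sum_j\eta_{j,l}.$$
Substitute $G_{j,l}=h_j+\hat{\mathbf H}_ju_{j,l}+\eta_{j,l}$ into the definition of $z$. As the gradients are affine and $\sum_jh_j=0$,
$$z=\frac1n\sum_j\Big[\sum_{l=1}^{m+1}w_l\hat{\mathbf H}_ju_{j,l}+\sum_{l=1}^mw_l'\eta_{j,l}\Big]-b=0.$$
From (6) and $s\le n$ we get $\varsigma^2\le183\tau^2$ and $\sqrt d\,\kappa^2\le10\tau^2$. If the second event in (10) holds for all targets, then
$$R\le\frac{(\sqrt{183}+\sqrt{60})\,\tau}{\sqrt p}<\frac{22\tau}{\sqrt p}<\frac{25\tau}{\sqrt p}=\frac{p\gamma}2.$$

**Step 2: The bound on $Q$.** Let $\mathbf W_l$ have entries $\mathbf 1\{j\in B(i,r_l)\}/|B(j,r_l)|$. Then $\|\mathbf W_l\|_F^2=n/\underline V(r_l)$. The stacked residual is $\eta_l=\xi_l+\mathbf e$, and $\mathbb E[\xi_l\xi_l^\intercal]\preceq\sigma^2\mathbf I/k_l$. Therefore
$$\frac1n\mathbb E\|(\mathbf W_l\otimes\mathbf I_d)\eta_l\|^2\le\frac{2d\sigma^2}{\underline V(r_l)}\Big(\frac1{k_l}+\frac1k\Big)\le\frac{81\cdot2^l\,d\sigma^2}{k\,\underline V(r_l)}.$$
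Define
$$U=\frac1n\sum_j\sum_{l=1}^{m+1}w_l\|\hat{\mathbf H}_ju_{j,l}\|^2=\|b\|^2+\sum_{l=1}^m\frac{(w_l')^2}{nw_{l+1}}\|(\mathbf W_l\otimes\mathbf I_d)\eta_l\|^2.$$
By (6) the ball sizes cancel, and
$$\mathbb EU\le\gamma^2d+2592\,d\tau^2\sum_{l\ge1}2^{-l}\le2\gamma^2d.$$
So with probability at least $1-p$, we have $U\le8\gamma^2d/p$ for all four targets.

Moreover $q\le U/\mu$. Since $w_l/k_l\le80/k$, we also have $\nu^2\le160\tau^2U/\mu^2$. If the first event in (10) holds for all targets as well, then
$$Q\le\max_b\Big(q+\frac{2\nu}{\sqrt p}\Big)\le\max_b\frac{2U+160\tau^2/p}\mu\le\frac{17\gamma^2d}{\mu p}.$$
The exceptional events have total probability at most $9p\le\beta$. Inserting the value of $\gamma$ gives (12).

**Step 3: Part (ii).** Whenever $u=\mathcal O_p(k^{-1/2})$,
$$\nabla f_j(\hat x+u)-\nabla f_j(\hat x)-\hat{\mathbf H}_ju=o_p(k^{-1/2}).$$
The depth $m$ and the weights do not depend on $k$. Induction on $l$ therefore gives $u_{j,l}=\mathcal O_p(k^{-1/2})$ and $\eta_l=\xi_l+\mathbf e^0+o_p(k^{-1/2})$. Hence $z=o_p(k^{-1/2})$. The bound on $R$ in Step 1 changes by $o_p(k^{-1/2})$, and the bound on $Q$ in Step 2 changes by $o_p(k^{-1})$. The slack in Step 1 and a larger $C$ absorb these terms. □

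**Remark 2 (A pilot from DSGT).** Suppose, in addition, that $f$ is strongly convex with Lipschitz Hessian. Suppose that $\nabla g_j(\cdot;\zeta_j)$ is Lipschitz, and that its Lipschitz constant and its value at $x^*$ have a finite moment of order greater than two. Theorem 4 of [20] states that the average $\hat x$ of one agent's first $k$ DSGT iterates satisfies
$$\sqrt k(\hat x-x^*)\xrightarrow{d}N(0,\mathbf H^{-1}\Sigma\mathbf H^{-1}).$$
Here $\mathbf H=\nabla^2f(x^*)$, and $\Sigma\preceq\sigma^2\mathbf I/n$ is the covariance of $\frac1n\sum_j\nabla g_j(x^*;\zeta_j)$. On an enlarged probability space, $\sqrt k\nabla f(\hat x)=Y+o_p(1)$ with $Y\sim N(0,\Sigma)$.

Broadcast $\hat x$, and let $h_j$ be $\bar g_j(\hat x;k)$ minus its network average. With $\mathbf P=\mathbf 1\mathbf 1^\intercal/n$ and $\bar\xi$ the stacked noise of these batches, we may take
$$\mathbf e^0=k^{-1/2}\,\mathbf 1\otimes Y-((\mathbf I-\mathbf P)\otimes\mathbf I_d)\bar\xi,$$
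which obeys the bound in (11). Symmetrized finite differences with increment $k^{-1/4}$ give consistent $\hat{\mathbf H}_j$ without communication. This pilot uses $\mathcal O(k)$ samples per agent and meets the conditions of Theorem 4(ii).

For identical objectives there is a cheaper pilot. Take $h_j=0$ and let $\hat x$ be the mean of $n$ independent averaged stochastic gradient runs [12]. This costs one traversal of the network.

**Remark 3 (Gossip).** The proofs use only the column sums and the Frobenius norm of $\mathbf W_l$. One may therefore replace it by $\mathbf A^{r_l}$, for a doubly stochastic weight matrix $\mathbf A$, and replace $\underline V(r)$ by $n/\|\mathbf A^r\|_F^2$. Each message then consists of four vectors in $\mathbb R^d$.

## 4 A lower bound for all protocols

Our benchmark problem has $f_j(x)=\mu\|x\|^2/2$ for all $j$, with additive $N(0,\sigma^2\mathbf I)$ noise. Theorem 4(i) applies to it with the exact pilot $(0,0,\mu\mathbf I)$. The next result covers every protocol, including those with this pilot built in.

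**Theorem 5 (Limit on the speedup).** *There are absolute constants $c,C_1>0$ such that the following holds when $d\ge C_1\log^2(en)$. On the benchmark problem, every valid $(k,T)$-protocol satisfies, with probability at least $1/2$,*
$$\Delta\ge\frac{c\,\sigma^2d}{\mu k\,\overline{\mathcal S}},\qquad \rho_a^2\ge\frac{c\,\sigma^2d}{\mu^2k\,\overline{\mathcal S}},\qquad \rho^2\ge\frac{c\,\sigma^2d^2}{\mu^2k\,\overline{\mathcal S}\log(en)}. \tag{13}$$
*It suffices that (3) holds for problems with the same noise and with identical, infinitely differentiable, strongly convex objectives whose Hessians are at most $2\mu\mathbf I$.*

By rescaling we assume $\mu=\sigma=1$. We first construct objectives with a shallow valley in a hidden direction. We then bound how fast knowledge of that direction spreads through the network.

### 4.1 A hidden valley

Let $0<\varepsilon\le1/9$ and $\delta>0$. For a unit vector $v\perp a$, let $\theta_v(x)$ be the cosine of the angle between $v$ and the projection of $x$ onto $a^\perp$. Put $\theta_v(x)=0$ if this projection vanishes.

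**Lemma 6.** *For each unit vector $v\perp a$ there is a smooth function $F_v$ with $\varepsilon\mathbf I\preceq\nabla^2F_v\preceq2\mathbf I$ and minimizer $\delta(v+\sqrt\varepsilon\,a)/2$. The perturbation $\psi_v(x)=\nabla F_v(x)-x$ satisfies*
$$\|\psi_v(x)\|\le\delta\big(3\varepsilon+\theta_v(x)^2\big). \tag{14}$$
*If $1\le J\le1/(2\varepsilon)$ and both $\theta_v(x)^2$ and $\theta_{v'}(x)^2$ are at most $\varepsilon J$, then*
$$|\langle\psi_v(x),\psi_{v'}(x)\rangle|\le16\delta^2\varepsilon^2J^2\big(2|\langle v,v'\rangle|+14\varepsilon J\big). \tag{15}$$

*Proof.* Put $y_v=\delta(v+\sqrt\varepsilon a)$ and $\delta'=\|y_v\|=\delta\sqrt{1+\varepsilon}$. Choose a smooth function $\phi$ with $\varepsilon\le\phi'\le2$ such that
$$\phi(t)=2t\ \text{ for }0\le t\le\delta'/2,\qquad \phi(t)=t\ \text{ for }t\ge(1+2\varepsilon)\delta'.$$
This is possible because the required mean slope on the intermediate interval is $4\varepsilon/(1+4\varepsilon)$, which lies in $(\varepsilon,2)$. With $\varrho=\|x-y_v\|$, define
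$$F_v(x)=\langle y_v,x\rangle+\int_0^\varrho\phi(t)\,dt.$$
Its Hessian has eigenvalues $\phi'(\varrho)$ and $\phi(\varrho)/\varrho$, both in $[\varepsilon,2]$. Its gradient vanishes at $y_v/2$, and
$$\psi_v(x)=(\phi(\varrho)-\varrho)\,\frac{x-y_v}\varrho.$$

Since $|\phi'-1|\le1$ and $(1+2\varepsilon)\delta'\le(1+3\varepsilon)\delta$, we have $\|\psi_v(x)\|\le((1+3\varepsilon)\delta-\varrho)_+$. Projection onto $a^\perp$ shows that $\varrho^2\ge\delta^2(1-\theta_v(x)^2)$. In particular $\varrho\ge\delta(1-\theta_v(x)^2)$, which gives (14).

For (15), we may assume that both perturbations are nonzero. Put $\varrho'=\|x-y_{v'}\|$. Then $\varrho^2/\delta^2$ and $\varrho'^2/\delta^2$ lie in $[1-\varepsilon J,\,1+7\varepsilon]$, so $\varrho\varrho'\ge\delta^2/2$. By polarization,
$$\langle x-y_v,x-y_{v'}\rangle=\frac{\varrho^2+\varrho'^2}2-\delta^2+\delta^2\langle v,v'\rangle.$$
The cosine between the two perturbations is therefore at most $2|\langle v,v'\rangle|+14\varepsilon J$ in absolute value. By (14), each has norm at most $4\delta\varepsilon J$. □

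### 4.2 Propagation of information

*Proof of Theorem 5.* Let $D=d-1$, and let $v$ be uniform on the unit sphere of $a^\perp$. We use the spherical cap bound [4]: for a fixed unit vector $u\perp a$,
$$\mathbb P\big(D\langle v,u\rangle^2>t\big)\le2e^{-t/2}. \tag{16}$$

Let $L=C_0\log(en)$ and $N'=nL/(c_1\sqrt D)$. The absolute constants $C_0\ge1$ and $c_1\le1/9$ are chosen in Steps 3 and 4. Take $C_1$ large enough that $N'\le n$, and set
$$\lambda=\frac1{\mathcal S(\overline V,N')},\qquad \varepsilon=\frac LD,\qquad \delta^2=\frac{\lambda D^2}{64kL}.$$
Lemma 1 gives $1/n\le\lambda\le1$. Since (4) consists of geometric means, $\lambda\ge c'/\overline{\mathcal S}$ for an absolute constant $c'>0$. We also have $16k\delta^2\varepsilon^2=\lambda L/4$.

Let $P_0$ be the law of the seed and all responses on the benchmark problem. Let $P_v$ be their law when every $f_j$ equals $F_v$. We shall show that
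$$\mathrm{TV}(P_0,\mathbb E_vP_v)\le1/10. \tag{17}$$

**Step 1: An information budget for each phase.** For $0\le t\le T$ define
$$J_t=\sup_{m\ge0}\ \max_{r_1+\cdots+r_m\le t}\ \prod_{l=1}^m\big(\lambda\overline V(r_l)\big)^{2^{m-l}}.$$
The sequence $J_t$ is nondecreasing and at least one. The definition of $\lambda$ gives $\lambda N'J_T^2\le1$. Since $n\lambda\ge1$, it follows that
$$n\lambda LJ_T^2\le c_1\sqrt D,\qquad \varepsilon J_T\le c_1/\sqrt D. \tag{18}$$
In particular, Lemma 6 applies with $J=J_T$. Appending the radius $t-t'$ to a sequence gives
$$J_t\ge\lambda\overline V(t-t')\,J_{t'}^2\qquad(0\le t'\le t). \tag{19}$$

Now introduce a truncated oracle. To a query $x$ in phase $t$ it returns $x+\tilde\psi_v(x)$ plus standard Gaussian noise, where
$$\tilde\psi_v(x)=\psi_v(x)\,\mathbf 1\{\theta_v(x)^2\le\varepsilon J_t\}.$$
Call the resulting law $\tilde P_v$. By (14), every query in phase $t$ satisfies
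$$\|\tilde\psi_v\|^2\le\frac{\lambda LJ_t^2}{4k}. \tag{20}$$

**Step 2: Queries rarely exceed the budget.** Fix a query $x$ of agent $i$ in phase $t$. It is a function of the seed and of the responses in its *past cone*. This cone consists of the earlier queries of agent $i$ in phase $t$ and, for each $t'<t$, the phase-$t'$ queries of the agents in $B(i,t-t')$. By (19) and (20),
$$\sum_{\text{cone}}\|\tilde\psi_v\|^2\le\frac L4\sum_{t'\le t}\frac{k^{(t')}}k\,\lambda\overline V(t-t')J_{t'}^2\le\frac{LJ_t}4.$$

By the triangle inequality, the cone contains the past cone of each of its members. The likelihood ratio of its responses, under $\tilde P_v$ against $P_0$, is therefore
$$\mathcal L=\exp\sum_{\text{cone}}\Big(\langle\tilde\psi_v,\omega\rangle-\tfrac12\|\tilde\psi_v\|^2\Big),$$
where $\omega$ denotes the response minus the query point. Now $\mathcal L^2$ is the likelihood ratio for the drift $2\tilde\psi_v$, multiplied by $\exp\sum_{\text{cone}}\|\tilde\psi_v\|^2$. Hence $\mathbb E_0\mathcal L^2\le e^{LJ_t/4}$.

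Put $X=D\theta_v(x)^2$. Under $P_0$ the query is independent of $v$. The Cauchy–Schwarz inequality and (16) give
$$\mathbb E_v\tilde P_v(X>u)\le e^{LJ_t/8}\sqrt2\,e^{-u/4}\le\sqrt2\,e^{-u/8}\qquad(u\ge LJ_t). \tag{21}$$

**Step 3: Removing the truncation.** The two oracles differ only when $X>LJ_t$. In that case (14) gives $\|\psi_v(x)\|\le4\delta X/D$. Integrating (21) shows that
$$\mathbb E_v\tilde{\mathbb E}_v\big[X^2\mathbf 1\{X>LJ_t\}\big]\le C'e^{-L/16}$$
for an absolute constant $C'$. There are at most $nk$ queries, so the chain rule for relative entropy yields
$$\mathbb E_v\,\mathrm{KL}(\tilde P_v\|P_v)\le\frac{8nk\delta^2}{D^2}\,C'e^{-L/16}\le C'ne^{-L/16}.$$
Choose $C_0$ so that this is at most $1/200$ for all $n$. Pinsker's inequality and convexity then give $\mathrm{TV}(\mathbb E_v\tilde P_v,\mathbb E_vP_v)\le1/20$.

**Step 4: The final pooling.** Let $\mathcal L_v=d\tilde P_v/dP_0$, now for all responses, and let $v'$ be an independent copy of $v$. The product $\mathcal L_v\mathcal L_{v'}$ is the likelihood ratio for the drift $\tilde\psi_v+\tilde\psi_{v'}$, multiplied by $\exp\sum\langle\tilde\psi_v,\tilde\psi_{v'}\rangle$. By (15) and (18), the sum over all queries is at most
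$$\frac{n\lambda LJ_T^2}4\big(2|\langle v,v'\rangle|+14\varepsilon J_T\big)\le c_1\sqrt D\,|\langle v,v'\rangle|+4c_1^2.$$
Consequently,
$$1+\chi^2(\mathbb E_v\tilde P_v\,\|\,P_0)\le\mathbb E_{v,v'}\exp\big(c_1\sqrt D\,|\langle v,v'\rangle|+4c_1^2\big).$$
By (16), the right side tends to one as $c_1\to0$, uniformly in $D$. Choose $c_1$ so that $\chi^2\le1/100$. Then $\mathrm{TV}(\mathbb E_v\tilde P_v,P_0)\le1/20$, and (17) follows.

**Step 5: The size of the output.** Put $\rho'=\min\{\rho,\sqrt{2\Delta/\varepsilon}\}$. Each $F_v$ is $\varepsilon$-strongly convex. Thus under every $P_v$, the event in (3) implies
$$\|\hat x\|+\rho'\ge\delta/2,\qquad |\langle a,\hat x\rangle|+\rho_a\ge\delta\sqrt\varepsilon/2.$$
These inequalities do not involve $v$. By (17), they hold under $P_0$ with probability at least $9/10-\beta$.

Under $P_0$, validity also gives $\|\hat x\|\le\rho'$ and $|\langle a,\hat x\rangle|\le\rho_a$ with probability at least $1-\beta$. With probability at least $9/10-2\beta\ge1/2$ we therefore have
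$$\Delta\ge\frac{\varepsilon\delta^2}{32},\qquad \rho_a^2\ge\frac{\varepsilon\delta^2}{16},\qquad \rho^2\ge\frac{\delta^2}{16}.$$
Since $\varepsilon\delta^2=\lambda D/(64k)$ and $\delta^2=\lambda D^2/(64kL)$, this is (13). □

The two bounds meet because they follow the same recursion. In (19), a query squares the available information about the valley, and $r$ exchanges multiply the result by the ball size. The numbers $1/\pi_l$ in Lemma 2 obey this rule with equality, with $1/s$ in place of $\lambda$.

Theorem 5 is compatible with the central limit theorem of [20]. Every $F_v$ meets the assumptions of that theorem, but the valley shrinks as $k$ grows. Convergence of the coverage for each fixed problem does not give coverage for all problems at one sample size.

## 5 Results for specific networks

Throughout this section $d\ge C_1\log^2(en)$. For one agent, $\underline{\mathcal S}=1$ and $\overline{\mathcal S}$ is of order one. Hence these two quantities bound the optimal speedup from below and from above, up to constants and the logarithm in (13).

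**Corollary 7 (Optimal speedup).** *Suppose $\overline V(r)\le K\underline V(r)$ for all $r$.*

*(i) If $\underline V(T)\ge n/\sqrt d$, then $\overline{\mathcal S}\le\max\{K,\log(en)\}\,\underline{\mathcal S}$. The condition holds whenever $T$ is at least the diameter or $d\ge n^2$.*

*(ii) If $d\ge n^4\log^2(en)$, the optimal speedup of $\Delta$ and $\rho_a^2$ on the benchmark problem is given by (2) with $V=\underline V$, up to constants depending on $K$ and $\beta$. The same holds for $\rho^2$ within a factor $\log(en)$.*

*Proof.* For (i), compare the geometric means in (4) term by term. For (ii), Lemma 1 reduces $\underline{\mathcal S}$ and $\overline{\mathcal S}$ to (2), with $\underline V$ and $\overline V$ respectively. These differ by a factor of at most $K$. Now apply Theorems 4(i) and 5. □

Table 1 lists the consequences. We say that the speedup is linear if it is at least a fixed small multiple of $n$.

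**Table 1.** Gap bounds and confidence intervals for $d\ge n^4\log^2(en)$.

| Network | Diameter | Speedup with $T$ exchanges | Exchanges for linear speedup |
|---|---|---|---|
| Ring | $\Theta(n)$ | $\Theta(\min\{T+1,n\})$ | $\Theta(n)$ |
| Torus of fixed dimension $q$ | $\Theta(n^{1/q})$ | $\Theta(\min\{(T+1)^q,n\})$ | $\Theta(n^{1/q})$ |
| Complete graph | $1$ | $\Theta(n^{1-2^{-T}})$ | $\log_2\log n+\mathcal O(1)$ |
| Hypercube, bounded-degree expander | $\Theta(\log n)$ | bounded as in (22) | $\Theta(\log n\,\log\log n)$ |

For rings and tori, $V(r)\asymp\min\{(r+1)^q,n\}$. The radii $r_l=\lfloor T2^{-l}\rfloor$ show that $\mathcal V(T)$ is at least a constant times $V(T)$, and $\mathcal V(T)\le V(T)$ always holds. For the complete graph, the best choice is $r_1=\cdots=r_T=1$.

For the last row, let $r_*$ be the least radius with $\overline V(r_*)>\sqrt n$. At most $T/r_*$ radii can reach $r_*$, so the other radii carry a total weight of at least $2^{-\lfloor T/r_*\rfloor}$ in (2). In the opposite direction, we may take $\lfloor T/\mathrm{diam}\rfloor$ radii equal to the diameter. Thus on any graph with $n\ge2$, in the dimension range of Table 1,
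$$n^{1-2^{-\lfloor T/\mathrm{diam}\rfloor}}\le\underline{\mathcal S}\le\overline{\mathcal S}\le n^{1-2^{-\lfloor T/r_*\rfloor-1}}. \tag{22}$$
On hypercubes and bounded-degree expanders, both $r_*$ and the diameter are of order $\log n$.

On the complete graph, the $\log\log$ threshold does not need high dimension. Let $T\ge1$. The best term in (4) increases with $m$ for $m\le T$, and by (5) it is monotone for $m\ge T$. Therefore
$$\underline{\mathcal S}=\frac n{\min\{n^{2^{-T}},\ d^{1/(2^{T+2}-2)}\}},$$
and $\overline{\mathcal S}$ is the same expression with $d/\log^2(en)$ in place of $d$. If $d\ge\log^4(en)$, linear speedup takes $\log_2\log\min\{n,d\}+\mathcal O(1)$ exchanges.

For identical smooth objectives and large $k$, the pilot of Remark 2 adds one traversal, so the last column of Table 1 describes the entire computation. For heterogeneous objectives, the upper bound does not count the communication spent on the pilot.

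Several questions remain. We have not closed the logarithmic gaps in Corollary 7. We have not determined the speedup when ball sizes differ greatly or when $\underline V(T)<n/\sqrt d$. The lower bound concerns gradient queries with fresh samples, and so does not cover the Hessian samples used by the plug-in estimator of [20]. Finally, the constants in Algorithm 1 are large, and its practical performance has not been tested.
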